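# On the Gradient Threshold for Balanced Regularization in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational autoencoders (VAEs) are widely expected to reconstruct $r$-dimensional data using exactly $r$ active latent dimensions as the decoder variance $\gamma$ tends to zero. We determine when this happens on every compact connected smooth manifold, for Lipschitz decoders and unrestricted encoder variances. On a manifold without boundary, the answer depends on the Lipschitz constant $\Lambda$ allowed to the encoder mean, with a threshold at

$$\Lambda_*=[\log(1/\gamma)]^{\frac12+\frac1r}.$$

At or above this order, optimal models have $r$ active dimensions. Below it they keep an extra one, and the KL divergence from the aggregate posterior to the prior tends to infinity. This occurs even in a range of $\Lambda$ where accurate models with $r$ active dimensions are available. Under a very mild growth condition on $\Lambda$, we obtain the optimal energy up to an additive constant and the order of every encoder variance. On manifolds with boundary the extra dimension disappears. Thus an energy with infinite gradients does not suffice for balanced regularization: the network gradients must diverge too, at a rate we identify exactly.

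## 1. Introduction

Consider data $x$ on a smooth, compact, connected $r$-dimensional manifold $\chi\subset\mathbb R^d$, with $r\ge1$. The ground-truth measure $\mu$ has a density on $\chi$ that is bounded above and away from zero. We call $\chi$ *closed* if it has no boundary, as with spheres, tori and rotation groups.

A Gaussian VAE (Kingma & Welling, 2014; Rezende et al., 2014) has prior $p(z)=\mathcal N(0,I_\kappa)$, decoder $\mathcal N(f(z),\gamma I)$, and an encoder $q(z|x)$ that draws

$$z=g(x)+\sigma(x)\odot\epsilon,\qquad \epsilon\sim\mathcal N(0,I_\kappa).$$

Up to a constant, twice its negative evidence lower bound is

$$\mathcal L=d\log\gamma+R/\gamma+K,\tag{1}$$

where

$$R=\mathbb E\|x-f(z)\|^2,\qquad K=\mathbb E\Big[\|g(x)\|^2+\sum_j\big(\sigma_j^2(x)-1-\log\sigma_j^2(x)\big)\Big].$$

Anonymous (n.d.) organize the study of such models around two requirements:

(i) $R$ should be small.

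(ii) The aggregate posterior $q(z)=\int q(z|x)\mu(dx)$ should be close to the prior.

They argue that meeting both requires *balanced regularization*, meaning accurate reconstruction from as few non-random latent dimensions as possible. They prove that affine VAEs achieve it as $\gamma\to0$. They also show that autoencoder penalties need unbounded gradients to guarantee it, a theme developed by Dai et al. (2021). The central question left open is whether the VAE energy does select balanced solutions for nonlinear data.

Existing positive answers exclude nontrivial topology. Dai & Wipf (2019) argue that $r$ encoder variances vanish when $\chi$ is diffeomorphic to $\mathbb R^r$. Under that assumption, with Lipschitz mean networks, Zheng et al. (2022) obtain optimal energy $(d-r)\log\gamma+O(1)$ and $r$ active dimensions. Lu et al. (2025) treat unions of such pieces with a modified VAE.

On the negative side, Koehler et al. (2022) construct sequences with surplus active dimensions and $\mathcal L\to-\infty$, without comparing rates of divergence. They also report that counting small variances fails empirically on spheres. Topological obstructions are known for deterministic autoencoders with a narrow bottleneck (Batson et al., 2021; Kvalheim & Sontag, 2024), and mismatched topology forces diverging bi-Lipschitz constants in normalizing flows (Cornish et al., 2020). These results do not identify what a VAE with spare latent dimensions prefers.

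We answer that question. Writing $\ell=\log(1/\gamma)$, we find three kinds of coordinates at the optimum on a closed manifold:

- **Coding dimensions:** $r$ coordinates have variance of order $\gamma$.
- **A routing dimension:** one coordinate has variance of order $\min\{1,\Lambda^{2r/(r+2)}/\ell\}$.
- **Inactive dimensions:** all others have variance of order one.

Section 2 describes the mechanism and our assumptions. Section 3 bounds the routing variance for every accurate model, however it was trained. Section 4 evaluates the optimal energy, and Section 5 derives the threshold and its effect on requirement (ii). Complete proofs follow in the supplementary material.

## 2. The Cost of a Closed Manifold

We begin with a heuristic. One latent coordinate can describe almost all of a circle. A continuous encoder must then return to its starting value, passing over codes already in use. A second coordinate can lift this return trip to height $H$, so that the decoder can tell the two apart.

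Confusing them causes an error of order one, so it must have probability $O(\gamma)$. With Gaussian noise, the second coordinate therefore needs variance about $H^2/\ell$. This applies to nearly all inputs, however short the return trip is, and it costs $\log(\ell/H^2)$ in (1).

Height has its own cost. On an $r$-dimensional manifold, a $\Lambda$-Lipschitz mean that reaches $H$ is comparably large on a set of mass about $(H/\Lambda)^r$. The total is roughly

$$\log(\ell/H^2)+H^{r+2}/\Lambda^r,$$

which suggests $H\approx\Lambda^{r/(r+2)}$. The routing variance reaches order one when $H^2\approx\ell$, that is, when $\Lambda\approx\Lambda_*$.

A proof must exclude many other strategies. Active coordinates may change with the input, the encoder may fold at many scales, and extra coordinates may repay their cost by carrying information. Our model class permits all of these.

Let $\mathcal V(\Lambda)$ consist of all models in which $f$ is $L$-Lipschitz, $g$ is $\Lambda$-Lipschitz, and $\sigma$ is any positive measurable function. The decoder constant $L$ is fixed, and it plays the role of the decoder constraint in Anonymous (n.d.). Throughout,

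$$\kappa\ge3r+1,\qquad L\ge L_0,\qquad \Lambda_0\le\Lambda\le\gamma^{-1/(32r^2(\kappa+2))},$$

where $L_0,\Lambda_0\ge1$ depend only on $\chi$, and $\gamma$ is sufficiently small. Positive constants $c,C$ may depend on $\chi,\mu,\kappa,L$, but never on $\gamma$ or $\Lambda$.

We write $M=\mathbb E\|z\|^2$ and sort the variances at each input as $\sigma^2_{(1)}(x)\le\dots\le\sigma^2_{(\kappa)}(x)$. A dimension is *active* when its variance tends to zero.

## 3. Bounded Gradients Force an Extra Active Dimension

Our first result makes no optimality assumption.

**Theorem 1.** *Let $\chi$ be closed. Every model in $\mathcal V(\Lambda)$ with $R\le\gamma\ell^2$ and $M\le\ell^2$ satisfies*

$$\sigma^2_{(r+1)}(x)\ \le\ \frac{C\sup_\chi\|g\|^2}{\ell}\ \le\ \frac{C_1(1+M)\Lambda^{2r/(r+2)}}{\ell}\tag{2}$$

*outside a set of probability at most $C(1+M)\ell^{-2/(r+2)}$. Here $C_1\ge1$ is a constant.*

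In particular, an accurate model with bounded latent second moment and $\Lambda=o(\Lambda_*)$ has at least $r+1$ active dimensions on almost all of the data.

The size of this set is the important feature. Kvalheim & Sontag (2024) show that the topological errors of a deterministic autoencoder can be confined to a set of arbitrarily small measure. Under the hypotheses above, the obstruction affects the posterior at nearly every input.

## 4. The Optimal Energy and Its Double-Logarithmic Term

Let $\mathcal L^*$ be the infimum of (1) over $\mathcal V(\Lambda)$ at a given $\gamma$, and define

$$\nu=\begin{cases}\min\{1,\Lambda^{2r/(r+2)}/\ell\},&\chi\text{ closed},\\ 1,&\partial\chi\ne\emptyset.\end{cases}$$

We can then state the following:

**Theorem 2.** *For every $\chi$ as above,*

$$-C\ \le\ \mathcal L^*-(d-r)\log\gamma-\log(1/\nu)\ \le\ C+C\Lambda^{-2/3}\log\ell.$$

The leading term is the same for every topology. When $r<d$, it sends the optimal energy to $-\infty$ as $\gamma\to0$.

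For fixed $\Lambda$, however, every closed manifold adds a term of order $\log\log(1/\gamma)$. So the expansion $(d-r)\log\gamma+O(1)$ fails on all closed manifolds when the mean networks have bounded Lipschitz constants. Moreover, the coefficient of $\log\gamma$ cannot be used to count active dimensions, because the routing dimension contributes nothing to it.

Once $\Lambda\ge(\log\ell)^{3/2}$, the two bounds differ by a constant. This precision is enough to determine the structure of optimal models.

## 5. Balanced Regularization and Infinite Gradients at a Precise Rate

Call a family of models *near-optimal* if $\mathcal L\le\mathcal L^*+O(1)$ as $\gamma\to0$. This includes global minimizers whenever they exist. Constants may now depend on the $O(1)$ tolerance. We write $V\asymp_P a$ when $\log(V/a)$ is bounded in probability.

**Theorem 3.** *Suppose $\Lambda\ge(\log\ell)^{3/2}$. Every near-optimal family has $R=O(\gamma)$, $M=O(1)$, and the following properties.*

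*(a) For $x\sim\mu$,*

$$\sigma^2_{(j)}(x)\asymp_P\begin{cases}\gamma,&j\le r,\\ \nu,&j=r+1,\\ 1,&j>r+1.\end{cases}$$

*(b) $\mathbb{KL}[q(z)\|p(z)]=\tfrac12\log(1/\nu)+O(1)$.*

*(c) If $\chi$ is closed, then $\sup_\chi\|g\|\ge c\sqrt{\ell\nu}$ and $\mathrm{Lip}(g)\ge c\min\{\Lambda,\Lambda_*\}$.*

On a closed manifold there are thus two regimes. If $\Lambda\ge c\Lambda_*$, exactly $r$ dimensions are active and the aggregate posterior stays within bounded divergence of the prior. If $\Lambda=o(\Lambda_*)$, exactly $r+1$ are active and the divergence tends to infinity. The two transitions coincide, which gives a precise form to the proposed link between balanced regularization and requirement (ii).

Part (c) shows how balance is achieved. The encoder becomes steep and sends some inputs to distance at least $c\sqrt\ell$ from the origin, far into the tail of the prior.

One might attribute the extra dimension entirely to insufficient capacity. The next result shows that the energy itself can be responsible.

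**Corollary 4.** *Let $\chi$ be closed, with $\Lambda/\sqrt\ell\to\infty$ and $\Lambda=o(\Lambda_*)$. Then $\mathcal V(\Lambda)$ contains models with $R=O(\gamma)$ whose posterior equals the prior in all but $r$ coordinates, on a set of probability $1-o(1)$. Nevertheless, every near-optimal family has $r+1$ active dimensions.*

In this range, balanced solutions are available and the VAE energy prefers under-regularized ones.

## 6. Scope and Discussion

**Scope:** The results concern the population energy as $\gamma\to0$, with a fixed decoder constant. Theorem 1 and the lower bound of Theorem 2 apply to any architecture obeying the Lipschitz bounds. The upper bound and Theorem 3 concern optimization over the full function class, and they make no claim about training dynamics. Inactive coordinates in Theorem 3 have KL cost bounded in probability, but need not equal the prior exactly.

**Discussion:** Infinite gradients were proposed as a necessary feature of any energy that guarantees balanced regularization. On closed manifolds they are also necessary in the networks. The required rate depends only on the intrinsic dimension, and it is sufficient as well as necessary. Below that rate a VAE retains a coordinate whose variance vanishes only logarithmically, so dimension estimates that threshold the encoder variances can depend on the cutoff chosen.

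## References

Alemi, A., Poole, B., Fischer, I., Dillon, J., Saurous, R., and Murphy, K. Fixing a broken ELBO. *ICML*, 2018.

Anonymous. On the regularization balance in autoencoder-based generative models. Manuscript submitted to ICML, n.d.

Batson, J., Haaf, C. G., Kahn, Y., and Roberts, D. Topological obstructions to autoencoding. *arXiv:2102.08380*, 2021.

Cornish, R., Caterini, A., Deligiannidis, G., and Doucet, A. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.

Dai, B., Wenliang, L., and Wipf, D. On the value of infinite gradients in variational autoencoder models. *NeurIPS*, 2021.

Hoffman, M. and Johnson, M. ELBO surgery. *NeurIPS Workshop on Advances in Approximate Bayesian Inference*, 2016.

Kingma, D. and Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.

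Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22, 1934.

Koehler, F., Mehta, V., Zhou, C., and Risteski, A. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. *ICLR*, 2022.

Kvalheim, M. and Sontag, E. Why should autoencoders work? *TMLR*, 2024.

Lu, Y., Zhu, X., He, T., and Wipf, D. Sparse autoencoders, again? *ICML*, 2025.

Munkres, J. *Elementary Differential Topology*. Princeton University Press, 1966.

Rezende, D., Mohamed, S., and Wierstra, D. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.

Rourke, C. and Sanderson, B. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

Whitney, H. The self-intersections of a smooth $n$-manifold in $2n$-space. *Annals of Mathematics*, 45, 1944.

Zheng, Y., He, T., Qiu, Y., and Wipf, D. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

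---

# Supplementary Material

Every Euclidean ball of radius $s$ has $\mu$-measure at most $Cs^r$. If centered on $\chi$, it has measure at least $c\min\{1,s^r\}$. We write $|W|$ for Lebesgue measure and set

$$\alpha=\frac1{4\kappa+8},\qquad \delta=\gamma^{\alpha/(2r)}.$$

The standing upper bound on $\Lambda$ then reads $\Lambda\le\delta^{-1/(4r)}$.

## A. Accurate Decoders Are Flat Far into the Posterior Tails

Assume $R\le\gamma\ell^2$ and $M\le\ell^2$. Define

$$G=\Big\{x:\ \mathbb E\big[\|x-f(z)\|^2\mid x\big]\le\gamma^{1/2},\ \ \max_j\sigma_j(x)\le\gamma^{-\alpha}\Big\}.$$

Markov's inequality gives $\mu(G^c)\le2\ell^2\gamma^{2\alpha}$.

**Lemma A.** *For $x\in G$ and $\|e\|^2\le\alpha\ell$,*

$$\|f(g(x)+\sigma(x)\odot e)-x\|\le\delta.\tag{3}$$

*Moreover, $\|f(g(y))-y\|\le\delta$ for every $y\in\chi$.*

*Proof.* The event $\|\epsilon-e\|\le\gamma^{2\alpha}$ has probability at least

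$$c\gamma^{2\alpha\kappa}\exp(-\|e\|^2)\ge c\gamma^{(2\kappa+1)\alpha}.$$

At some point of this event, the squared reconstruction error is therefore at most $C\gamma^{1/2-(2\kappa+1)\alpha}=C\gamma^{3\alpha}$. Replacing that value of $\epsilon$ by $e$ moves $z$ by at most $\gamma^\alpha$. Hence the left side of (3) is at most $C\gamma^\alpha\le\delta/2$.

Every $y\in\chi$ lies within $C(\ell^2\gamma^{2\alpha})^{1/r}=C\ell^{2/r}\delta^4$ of $G$. Taking $e=0$ and using the Lipschitz bounds gives

$$\|f(g(y))-y\|\le\delta/2+C\Lambda\ell^{2/r}\delta^4\le\delta.\qquad\square$$

## B. Proof of Theorem 1

The next lemma quantifies the degree obstruction that underlies the impossibility result of Kvalheim & Sontag (2024). We apply that obstruction at many scales and sum, as in standard porosity arguments.

**Lemma B.** *Let $\chi$ be closed, $h:\chi\to\mathbb R^r$ continuous, and $\varphi:\mathbb R^r\to\mathbb R^d$ $L$-Lipschitz. Let $F\subset h(\chi)$ be a nonempty compact set contained in a ball of radius $T_0\ge1$. If*

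$$\|\varphi(h(y))-y\|\le3\delta+2L\,\mathrm{dist}(h(y),F)\quad\text{for all }y\in\chi,\tag{4}$$

*then $\mu(h^{-1}F)\le CT_0^r/\ell$.*

*Proof.* Let $\Pi$ be the nearest-point projection from a tubular neighborhood onto $\chi$. Fix $s_0\le1$ below the injectivity radius, with $7Ls_0$ below the tubular radius. For $\delta\le s\le s_0$, put $a=7Ls$ and

$$N=\{u:\mathrm{dist}(u,F)\le2s\},\qquad Z=\{u:\mathrm{dist}(u,F)=2s\},\qquad U=h^{-1}N.$$

By (4), $\varphi\circ h$ is within $a$ of the identity on $U$. Since $F\subset h(\chi)$, the set $\varphi(N)$ lies within $a$ of $\chi$.

We claim that every $x_0\in h^{-1}F$ lies within $2a+s$ of $\varphi(Z)$. Suppose otherwise, and let $O$ be the open geodesic ball of radius $s$ about $x_0$. Choose $\xi:\chi\to S^r$ that maps $O$ homeomorphically onto $S^r\setminus\{*\}$ and sends its complement to $*$. This map has degree one modulo two, so it is not null-homotopic.

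The set $\Pi\varphi(Z)$ misses $O$. Therefore the map $\psi:\mathbb R^r\to S^r$ that equals $\xi\circ\Pi\circ\varphi$ on $N$ and $*$ elsewhere is continuous.

Points of $\partial U\subset h^{-1}Z$ lie within $a$ of $\varphi(Z)$, so $O$ misses $\partial U$. As $O$ is connected and contains $x_0$, we have $O\subset U$. For $0\le\lambda\le1$, define

$$\xi_\lambda(y)=\xi\big(\Pi[(1-\lambda)y+\lambda\varphi(h(y))]\big)\quad(y\in U),$$

and let $\xi_\lambda=*$ off $U$. On $\partial U$, the projected point stays within $2a$ of $\varphi(Z)$ and hence outside $O$. So this is a continuous homotopy from $\xi$ to $\psi\circ h$. The latter map factors through $\mathbb R^r$ and is null-homotopic. This contradiction proves the claim.

Take a maximal $s$-separated subset of $Z$, with $n$ points. The claim gives $\mu(h^{-1}F)\le Cns^r$. The open balls of radius $s/2$ about these points are disjoint, so

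$$\mu(h^{-1}F)\le C\,\big|\{u:s<\mathrm{dist}(u,F)<3s\}\big|.$$

For $s=4^{-k}s_0\ge\delta$, these shells are disjoint and lie in a ball of radius $CT_0$. There are at least $c\ell$ of them. Summing proves the lemma. $\square$

We now prove the theorem. Let $H_g=\sup_\chi\|g\|$ and $T_0=\ell^{1/(r+2)}$. For each set $J$ of $r$ coordinates, define

$$A_J=\big\{x\in G:\ \|g(x)\|\le T_0,\ \ \sigma_j^2(x)>4H_g^2/(\alpha\ell)\text{ for all }j\notin J\big\}.$$

Write $h=g_J$ and list the coordinates in $J$ first. By (3), $\|f(h(x),v)-x\|\le\delta$ whenever $x\in A_J$ and $\|v\|\le H_g$.

Set $\varphi(u)=f(u,0)$. Taking $v=0$ gives $\|\varphi(h(x))-x\|\le\delta$. Taking $v=g_{J^c}(y)$ and using the second part of Lemma A gives

$$\|x-y\|\le2\delta+L\|h(x)-h(y)\|\qquad(x\in A_J,\ y\in\chi).$$

If $A_J$ is nonempty, these inequalities imply (4) with $F=\overline{h(A_J)}$. Thus $\mu(A_J)\le CT_0^r/\ell$.

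The first inequality of (2) holds outside

$$X=G^c\cup\{\|g\|>T_0\}\cup\bigcup_JA_J,$$

and

$$\mu(X)\le\mu(G^c)+M/T_0^2+CT_0^r/\ell\le C(1+M)\ell^{-2/(r+2)}.$$

Finally, $\|g\|\ge H_g/2$ on a ball of radius $H_g/(2\Lambda)$. With $H=\Lambda^{r/(r+2)}$, this gives $M\ge c\min\{H_g^2,(H_g/H)^{r+2}\}$. If $H_g\ge H$, both terms are at least $(H_g/H)^2$. In either case,

$$H_g^2\le C(1+M)\Lambda^{2r/(r+2)}.\tag{5}$$

This completes the proof. The same argument gives (5) with $\max\{1,\mathrm{Lip}(g)\}$ in place of $\Lambda$. $\square$

## C. Proof of the Upper Bound in Theorem 2

We use four classical facts:

- A compact smooth manifold has arbitrarily fine triangulations that identify it bi-Lipschitzly with a piecewise-linear (PL) manifold (Munkres, 1966).
- It embeds smoothly in $\mathbb R^{2r}$ (Whitney, 1944).
- Gluing two PL $r$-balls along a boundary $(r-1)$-ball gives a PL ball. The closed complement of a PL $(r-1)$-ball in a PL $(r-1)$-sphere is a ball. A PL $r$-ball with a specified boundary $(r-1)$-ball is PL equivalent to a cube with one face (Rourke & Sanderson, 1972).
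- A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends with the same constant (Kirszbraun, 1934).

**Step 1: Polar coordinates on $\chi$.** Fix a smooth embedding $w:\chi\to\mathbb R^{2r}$. Choose a triangulation so fine that, on each $r$-simplex, some $r$ coordinates of $w$ form a bi-Lipschitz map. Call these its *chart coordinates*. Let $\Sigma$ be the $(r-1)$-skeleton.

Choose a spanning tree of the adjacency graph of the $r$-simplices, and glue copies of them only along the facets in this tree. The result is a PL ball $P$ with a simplicial surjection onto $\chi$ that identifies only points of $\partial P$. Kvalheim & Sontag (2024) similarly cut a manifold down to one cell.

If $\chi$ is closed, identify $P$ bi-Lipschitzly with the unit ball. Write its points as $(1-t)\theta$, with $t\in[0,1]$ and $\theta\in\Theta=S^{r-1}$.

Otherwise, choose an open facet of $\partial\chi$. No point of its copy in $P$ is identified with another, and its complement in $\partial P$ is a ball. We may thus identify $P$ bi-Lipschitzly with $\Theta\times[0,1]$, where $\Theta$ is a closed hemisphere of $S^{r-1}$ and that complement is $\{t=0\}$.

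In both cases we obtain a Lipschitz surjection $(\theta,t)\mapsto x$, and the map $P\to\chi$ identifies points only at $t=0$. Let $a:[0,1]\to\mathbb R$ be Lipschitz with $a(0)=0$, and also $a(1)=0$ in the closed case. Then $t$ and $a(t)\theta$ descend to continuous functions on $\chi$. They are Lipschitz on each simplex, hence on $\chi$, with constants $C$ and $C\,\mathrm{Lip}(a)$.

We also have $\mu\{|t-t'|\le s\}\le Cs$ for every $t'$. In the closed case, $\mu\{t\ge1-s\}\le Cs^r$.

**Step 2: The encoder mean.** Put $\eta=C_2/\Lambda$ for a large constant $C_2$. In the closed case, take any $H\ge1$ with $(H+1)\eta\le1/2$, and set

$$t_1=1-(H+1)\eta,\qquad a(t)=(1+t)\min\Big\{1,\frac t\eta,\frac{1-t}\eta\Big\},\qquad v=\min\Big\{H,\frac{(t-t_1)_+}\eta\Big\}.$$

In the boundary case, set $t_1=1$, $a(t)=(1+t)\min\{1,t/\eta\}$ and $v=0$. Define

$$u=a(t)\theta,\qquad g=(u,v,w,0)\in\mathbb R^r\times\mathbb R\times\mathbb R^{2r}\times\mathbb R^{\kappa-3r-1}.$$

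This map is $\Lambda$-Lipschitz when $C_2$ is large enough.

Call $A=\{\eta\le t\le t_1\}$ the *bulk*. For $x\in A$ and $y\in\chi$, excluding $t(y)>1-\eta$ in the closed case,

$$\|u(x)-u(y)\|\ge c\|x-y\|.\tag{6}$$

Indeed, $a$ has slope at least one on the relevant interval, and $a(t(x))\ge1$. So $\|u(x)-u(y)\|$ is at least $|t(x)-t(y)|$ and at least $\frac12\|\theta(x)-\theta(y)\|$.

**Step 3: The decoder.** Assign each point to an $r$-simplex containing it, and put

$$\rho(x)=\min\{\mathrm{dist}(x,\Sigma),\,|t(x)-\eta|,\,|t(x)-t_1|\}.$$

Since $\mu\{\rho\le s\}\le Cs$, we have $\mathbb E\log(1/\rho)\le C$.

Let $Q_x$ be the box centered at $g(x)$ with the following half-widths $\omega_j(x)$, where $c_1\le1/4$ is a small constant.

| | $u$ | $v$ | chart coordinates of $w$ | rest of $w$ | remaining |
|---|---|---|---|---|---|
| $x\in A$ | $0$ | $H/2$ | $\infty$ | $\infty$ | $\infty$ |
| $x\notin A$ | $c_1\rho$ | $c_1\rho$ | $0$ | $c_1\rho$ | $\infty$ |

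In the boundary case, replace $H/2$ by $\infty$. We claim that $\mathrm{dist}(Q_x,Q_y)\ge c\|x-y\|$.

- If both points are in $A$, use (6).
- If neither is in $A$ and they have the same simplex, use its chart coordinates.
- If neither is in $A$ and their simplices differ, a path between them meets $\Sigma$. Hence $\rho(x)+\rho(y)\le C\|x-y\|$, and $w$ separates the boxes for small $c_1$.
- If $x\in A$ and $y\notin A$, then $\rho(y)\le|t(x)-t(y)|\le C\|x-y\|$, so (6) suffices when it applies. Otherwise $v(y)=H$ and $v(x)=0$, and the boxes are at least $1/4$ apart.

Therefore setting $f=x$ on $Q_x$ defines an $L_0$-Lipschitz map, with $L_0$ depending only on $\chi$. Extend it to $\mathbb R^\kappa$.

**Step 4: The variances.** Put $\sigma_j^2=\gamma$ if $\omega_j=0$, and $\sigma_j^2=\min\{1,\omega_j^2/(2\ell)\}$ otherwise. In both cases,

$$\mathbb E(\sigma_j|\epsilon_j|-\omega_j)_+^2\le\sigma_j^2\exp\big(-\omega_j^2/(2\sigma_j^2)\big)\le\gamma.$$

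As $\|f(z)-x\|\le L_0\,\mathrm{dist}(z,Q_x)$, we obtain $R\le L_0^2\kappa\gamma$.

Take $H=\Lambda^{r/(r+2)}$, which is permitted when $\Lambda\ge\Lambda_0$. Then

$$\mathbb E\|g\|^2\le C+CH^2(H\eta)^r\le C,\qquad \mu(A^c)\le C\eta+C(H\eta)^r\le C\Lambda^{-2/3}.$$

Almost every point has exactly $r$ zero half-widths. The variance terms of $K$ total at most $r\ell+\log(1/\nu)+C$ on $A$. Off $A$, they total at most $r\ell+C\log\ell+C\log(1/\rho)+C$. Hence

$$R/\gamma+K\le r\ell+\log(1/\nu)+C+C\Lambda^{-2/3}\log\ell.\qquad\square$$

## D. Proof of the Lower Bound in Theorem 2

By the upper bound, it suffices to consider models with $R/\gamma+K\le C\ell$. These have $R\le\gamma\ell^2$ and $M\le\ell^2$, so Lemma A applies.

The argument refines the rate–distortion view of the energy (Alemi et al., 2018). We show that intermediate variances confine the codes to a set of small volume.

**Step 1: Labels.** In the closed case, take $X$ from Section B and set

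$$b_0=\Big\lfloor\tfrac12\log^+\frac{\ell}{C_1(1+M)\Lambda^{2r/(r+2)}}\Big\rfloor.$$

In the boundary case, take $X=G^c$ and $b_0=0$. In both cases,

$$\log(1/\nu)-\log(1+M)-C\le2b_0\le\log(1/\nu),\qquad 2b_0\mu(X)\le\tfrac14(1+M).\tag{7}$$

Call coordinate $j$ *fine* at $x$ if $\sigma_j(x)<\sqrt\delta$. Put $b_j(x)=0$ for fine coordinates, and otherwise

$$b_j(x)=\big\lfloor\min\{\log^+(1/\sigma_j(x)),\ \tfrac12\log\ell\}\big\rfloor.$$

Give each $x$ a label and a score $S$ as follows.

1. If $x\in X$, its label is *exceptional* and $S=0$.
2. If $x\notin X$ has more than $r$ fine coordinates, its label is *redundant* and $S=b_0+\sqrt\ell$.
3. Otherwise its label is the vector $b=(b_1,\dots,b_\kappa)$ and $S=\sum_{j=1}^\kappa b_j$.

In the third case $\max_{j\ge1}b_j\ge b_0$. For closed $\chi$, this holds because one of the $r+1$ coordinates supplied by Theorem 1 is not fine. With $D=(S-b_0)_+$, we thus have $S=b_0\mathbf 1_{X^c}+D$.

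Let $T$ be the least positive integer bounding $\|z\|$, $\|\epsilon\|$ and $\|x-f(z)\|/\sqrt\gamma$. Then

$$\mathbb ET^2\le C(1+M+R/\gamma).\tag{8}$$

The *type* $\tau$ of a pair $(x,z)$ consists of $T$ and the label of $x$.

**Step 2: A volume bound.**

**Lemma C.** *The codes $z$ of all pairs of type $\tau$ lie in a Borel set $W_\tau$ with*

$$|W_\tau|\le V_\tau:=CT^{2\kappa}e^{-S}.$$

*Proof.* For the exceptional label, use the ball of radius $T$.

For the redundant label, there is a set $J$ of $r+1$ coordinates such that $z_J$ lies within $T\sqrt\delta$ of $g_J(\chi)$. The latter set is covered by $C(\Lambda/\sqrt\delta)^r$ balls of radius $\sqrt\delta$. Summing over $J$ gives volume at most

$$CT^\kappa\Lambda^r\sqrt\delta\le CT^\kappa\delta^{1/4}\le CT^\kappa e^{-S}.$$

Now fix a vector label $b$, and put $c_2=\sqrt{\alpha/(9\kappa)}$. If $T>c_2\sqrt\ell$, then $e^S\le\ell^{\kappa/2}\le CT^\kappa$, and the ball of radius $T$ again suffices. So assume $T\le c_2\sqrt\ell$.

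Let $\{x_i\}$ be a maximal $\delta$-separated subset of $\chi$. Set $\lambda_j=c_2e^{b_j}/T$ when $b_j>0$, and $\lambda_j=1$ otherwise. Define the affine maps

$$\Psi_i(z)=g(x_i)+\lambda\odot(z-g(x_i)).$$

Their common determinant is at least $(c_2/T)^\kappa e^S$.

Take $(x,z)$ of type $\tau$, and choose $i$ with $\|x-x_i\|\le\delta$. If $b_j>0$, then $|g_j(x)-g_j(x_i)|\le\Lambda\delta\le\sqrt\delta\le\sigma_j(x)$. Consequently,

$$|\Psi_i(z)_j-g_j(x)|\le(\lambda_jT+\lambda_j+1)\sigma_j(x)\le(2c_2e^{b_j}+1)\sigma_j(x).$$

Because $e^{b_j}\le\min\{\sqrt\ell,1/\sigma_j(x)\}$, this is at most $3c_2\sqrt\ell\,\sigma_j(x)$ and also at most $3$. In particular, $|\Psi_i(z)_j-z_j|\le3+T$. If $b_j=0$, the coordinate is unchanged and lies within $c_2\sqrt\ell\,\sigma_j(x)$ of $g_j(x)$.

Thus (3) applies at $\Psi_i(z)$, and this point belongs to

$$U_i=\{z':\|z'\|\le CT,\ \|f(z')-x_i\|\le2\delta\}.$$

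Since the $x_i$ are $\delta$-separated, the sets $U_i$ have bounded overlap. Hence $\sum_i|U_i|\le CT^\kappa$, and $W_\tau=\bigcup_i\Psi_i^{-1}U_i$ has the required volume. $\square$

**Step 3: From volume to energy.** At most $\kappa(n+1)^\kappa$ vector labels have $D=n$, since one entry must be at least $b_0$. The weights

$$\pi_\tau=cT^{-2}e^{-D/2}$$

therefore sum to at most one for a suitable $c$.

For fixed $z$, the points $x$ giving type $\tau$ lie in a ball of radius $T\sqrt\gamma$. So the pairs of that type have $\mu\times\mathrm{Lebesgue}$ measure at most $C_3T^r\gamma^{r/2}V_\tau$. Define

$$Y=\log\frac{q(z|x)\,C_3T^r\gamma^{r/2}V_\tau}{\pi_\tau}.$$

Integrating type by type gives $\mathbb Ee^{-Y}\le\sum_\tau\pi_\tau\le1$. Hence $\mathbb EY_-\le1$ and $\mathbb EY\ge\mathbb E|Y|-2$.

Substituting the Gaussian density into the definition of $Y$ gives the identity

$$\sum_j\log\frac1{\sigma_j}=\frac{r\ell}2+b_0\mathbf 1_{X^c}+\frac D2+Y+\frac{\|\epsilon\|^2}2-(r+2\kappa+2)\log T+\text{const}.\tag{9}$$

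Now $K=M-\kappa+2\,\mathbb E\sum_j\log(1/\sigma_j)$. Take expectations in (9), use (7), and bound $\mathbb E\log T$ by (8) and Jensen's inequality. The logarithms of $1+M+R/\gamma$ are absorbed by the linear terms, leaving

$$R/\gamma+K\ \ge\ r\ell+\log(1/\nu)+\tfrac12(M+R/\gamma)+\mathbb ED+2\,\mathbb E|Y|-C.\tag{10}$$

Dropping the nonnegative terms in $M$, $R$, $D$ and $Y$ proves the lower bound. $\square$

## E. Proofs of Theorem 3 and Corollary 4

Under the hypotheses of Theorem 3, the upper bound and (10) give

$$M+R/\gamma+\mathbb ED+\mathbb E|Y|\le C.$$

Consequently $\mu(X)\to0$ and $2b_0=\log(1/\nu)+O(1)$. The variables $D$, $Y$, $T$ and $\max_j\sigma_j$ are all $O_P(1)$, that is, bounded in probability.

**Part (a).** Replace each $\sigma_j^2$ by $\sigma_j^2+\gamma$. This gives another model in $\mathcal V(\Lambda)$, with reconstruction error at most $2R+2L^2\kappa\gamma$. Its term $K$ changes by $\kappa\gamma-\mathbb E\sum_j\log(1+\gamma/\sigma_j^2)$. Near-optimality therefore implies $\mathbb E\sum_j\log(1+\gamma/\sigma_j^2)\le C$, so

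$$\log(1/\sigma_j)\le\ell/2+O_P(1)\quad\text{for every }j.\tag{11}$$

The redundant label has $D=\sqrt\ell$, so its probability tends to zero. Since $\Lambda\to\infty$, we also have $\frac12\log\ell-b_0\to\infty$. Thus, with probability tending to one, $x$ has a vector label and the cap $\frac12\log\ell$ is not reached in any $b_j$.

On this event, every non-fine coordinate satisfies $\log(1/\sigma_j)=b_j+O_P(1)$. The largest $b_j$ is at least $b_0$, and their sum is $b_0+O_P(1)$. So one non-fine variance is $\asymp_P\nu$, and the others are $\asymp_P1$.

Subtracting their contribution from (9) gives

$$\sum_{j\text{ fine}}\log(1/\sigma_j)=r\ell/2+O_P(1).$$

There are at most $r$ terms, each obeying (11). With probability tending to one there are therefore exactly $r$, and each equals $\ell/2+O_P(1)$. Sorting proves (a).

**Part (b).** We use the decomposition $K/2=I(x;z)+\mathbb{KL}[q(z)\|p(z)]$, where $I$ is mutual information (Hoffman & Johnson, 2016). The variational formula for relative entropy gives

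$$I(x;z)\ge-R/\gamma-\sup_y\log\int e^{-\|x-y\|^2/\gamma}\mu(dx)\ge r\ell/2-C.$$

Together with $K\le r\ell+\log(1/\nu)+C$, this proves the upper bound.

For the lower bound, the function $\tilde p=\sum_\tau\pi_\tau\mathbf 1_{W_\tau}/V_\tau$ has integral at most one. Since $p\le1$,

$$\mathbb{KL}[q(z)\|p(z)]\ge\mathbb E\log\frac{\tilde p(z)}{p(z)}\ge\mathbb E\log\frac{\pi_\tau}{V_\tau}\ge b_0\mu(X^c)-C\ge\tfrac12\log(1/\nu)-C.$$

**Part (c).** Part (a) and the first inequality of (2) give $H_g^2\ge c\ell\nu$. Here $\ell\nu=\min\{\Lambda,\Lambda_*\}^{2r/(r+2)}\to\infty$. Applying (5) with $\max\{1,\mathrm{Lip}(g)\}$ in place of $\Lambda$ gives the bound on $\mathrm{Lip}(g)$. $\square$

**Corollary 4.** Use the construction of Section C with $H=\sqrt{8\ell}$. This is permitted because $H\eta\to0$, and it gives $R=O(\gamma)$ and $\mu(A)\to1$. On $A$, every variance outside $u$ equals one, and $v=0$.

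The bulk boxes do not restrict $w$. We may therefore multiply this part of the mean by a $C/\eta$-Lipschitz cutoff that equals one off $A$ and zero on $\{2\eta\le t\le t_1-\eta\}$. This changes no box, and $g$ remains $\Lambda$-Lipschitz for large enough $C_2$. On the latter set, whose probability tends to one, the posterior equals the prior outside $u$.

Finally, $\nu\to0$ because $\Lambda=o(\Lambda_*)$. By Theorem 3(a), every near-optimal family has $r+1$ active dimensions. $\square$
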